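# Recovering Planted Graphs Without Short Odd Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Louis, Paul and Raghavendra (2025) showed that any bipartite graph on $k \ge C\sqrt{n/p}$ vertices hidden in $G(n,p)$ can be approximately recovered, even if an adversary controls the edges leaving it. A bipartite graph avoids all odd cycles. What if the planted graph avoids only the short ones?

We fix an odd $g\ge 3$ and consider the following instances.

- A hidden set $S$ of $k$ vertices carries an arbitrary graph with no odd cycle of length at most $g$.
- Every pair not contained in $S$ is an edge independently with probability $p$.

We show that the recovery threshold is $\sqrt{n/p^{g/(g-1)}}$ up to logarithmic factors. Above it, a polynomial-time algorithm succeeds for every planted graph. Below it, in sparse graphs, low-degree polynomials fail. Unlike in the bipartite case, the adversary changes the exponents. A triangle-free graph on a small constant fraction of the vertices is recoverable down to $p = n^{-2/3+o(1)}$ without the adversary. With the adversary, an SDP and a matching low-degree lower bound place the critical exponent at $-1/2$.

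## 1. Introduction

A clique of size $C\sqrt n$ planted in $G(n,1/2)$ can be found in polynomial time (Alon et al., 1998). Louis et al. (2025) extended this to an entire class of planted graphs. They recover most of an *arbitrary* $r$-colorable graph planted in $G(n,p)$ once its size is $\Omega(r\sqrt{n/p})$. The same bound holds when an adversary chooses every edge between the planted set and the rest.

Their semidefinite program (SDP) relies on a global coloring, which supplies its intended solution. However, colorability also has local consequences. A bipartite graph has no triangles, for example, and a set without triangles may already be conspicuous in a random graph. This suggests a question: *Does recovery need a coloring, or is it enough that the planted graph has no small obstruction to one?*

We show that in sparse graphs the coloring matters, and we determine by how much. Forbidding odd cycles only up to length $g$ multiplies the threshold by $p^{-1/(2g-2)}$. The bipartite exponent is the limit as $g\to\infty$, and no finite $g$ attains it. The coloring also matters for robustness. For every odd $g$, there is a polynomially wide range of densities in which recovery is easy without the adversary and hard with it.

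Throughout, hardness means an unconditional lower bound against low-degree polynomials. This is standard evidence of computational hardness (see Wein, 2025), but it does not rule out every efficient algorithm.

### 1.1. Models and Notation

We use the two models of Louis et al. (2025), with a general class $\mathcal P$ in place of the $r$-colorable graphs. Let $V=[n]$ and $0<p\le 1/2$.

**Definition 1 (Random Planted Model)** *An instance $G$ is generated in two steps.*

1. *Fix a set $S\subseteq V$ of size $k$ and a graph $G_S\in\mathcal P$ on $S$. Write $R=V\setminus S$.*
2. *Make each pair with an endpoint in $R$ an edge independently with probability $p$.*

**Definition 2 (Semirandom Model)** *An instance $G$ is generated in three steps.*

1. *Fix $S$ and $G_S\in \mathcal P$ as above.*
2. *Place a random graph $G'\sim G(|R|,p)$ on $R$.*
3. *An adversary who sees everything chooses the edges between $S$ and $R$, and may add edges inside $R$.*

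**Notation.** For odd $g\geq 3$, let $\mathcal B_g$ be the class of graphs with no odd cycle of length at most $g$. Thus $\mathcal B_3$ consists of the triangle-free graphs. Put
$$k_g=\sqrt{n/p^{g/(g-1)}}.$$
We write $M[X,Y]$ for a submatrix, $M[X]$ for $M[X,X]$, $J$ for an all-ones matrix, and $\|\cdot\|$ for the operator norm. Logarithms are natural, and w.h.p. means with probability $1-n^{-\Omega(1)}$. We treat eigenvector and SDP computations as exact.

In the lower bounds, as usual, each vertex joins $S$ independently with probability $\kappa=k/n$, and $G_S$ is drawn at random in Step 1. Let $x_i$ be the indicator of $i\in S$. Define
$$\mathrm{Corr}_D^2=\sup_{\deg f\le D}\frac{\mathrm{Cov}(x_1,f)^2}{\mathrm{Var}(x_1)\,\mathrm{Var}(f)},$$
where $f$ ranges over polynomials of positive variance in the entries of the adjacency matrix. The least mean squared error of a degree-$D$ estimator of $x_1$ is $(1-\mathrm{Corr}_D^2)\kappa(1-\kappa)$. Hence $\mathrm{Corr}_D=o(1)$ means that such estimators are asymptotically no better than a constant guess.

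### 1.2. Our Results

**Benchmarks.** The class $\mathcal B_g$ contains all bipartite graphs, so the natural target is $\sqrt{n/p}$. The guarantee of Louis et al. (2025) is far from this target. A triangle-free graph can need $r=\Omega(\sqrt{k/\log k})$ colors (Kim, 1995). Their condition then requires $k\log k=\Omega(n/p)$, which is impossible when $p=o(1/\log n)$.

**The Recovery Threshold.** Our main result determines the exponent for every $g$.

**Theorem 3 (Informal Version of Theorems 7 and 12)** *Fix an odd $g\ge3$ and $\delta>0$, and consider Definition 1 with $\mathcal P=\mathcal B_g$.*

- *If $k\ge C_{g,\delta}\,k_g(\log n)^{g/(2g-2)}$, a polynomial-time algorithm outputs w.h.p. a set $T$ with $|T\triangle S|\le\delta k$.*
- *If $pD\le c_g$, $k\le n/2$ and $k=o\big(k_g/D^{1/(2g-2)}\big)$, some distribution of planted graphs has $\mathrm{Corr}_D=o(1)$.*

For polylogarithmic $D$ and $p\le c_g/D$, the two bounds match up to logarithmic factors. For larger $p$, the quantity $k_g$ is within logarithmic factors of the planted clique barrier $\sqrt n$.

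**Remark 4** *No finite list of forbidden subgraphs can replace colorability. Let $\mathcal F$ be a finite family of graphs that are not $r$-colorable, where $r\ge2$. For large $g$, every graph in $\mathcal B_g$ is $\mathcal F$-free, so the lower bound applies to planted $\mathcal F$-free graphs.*

**The Cost of Robustness.** For $k=\Omega(n)$, Theorem 3 gives recovery down to $p=n^{-(g-1)/g+o(1)}$. The adversary prevents this.

**Theorem 5 (Informal Version of Theorems 16 and 18)** *Consider Definition 2.*

- *If $G_S$ is $K_{r+1}$-free and $np^r\ge\log n$, an algorithm running in time $n^{O(r)}$ outputs w.h.p. a set $T$ with $|T\triangle S|=O_r(\sqrt{n/p^r})$.*
- *If $\mathcal P=\mathcal B_g$, $p\le n^{-(g-2)/(g-1)-\varepsilon}$ and $k\le c_\varepsilon n$, some distribution of planted graphs and some adversary give $\mathrm{Corr}_D=o(1)$ for $D=\lfloor n^{\varepsilon/5}\rfloor$.*

For triangle-free graphs, the two parts meet at $p=n^{-1/2}$. The table suppresses logarithmic factors and arbitrarily small losses in the exponents. In its last two rows, $k/n$ is a small constant.

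| | Bipartite (Louis et al., 2025) | Triangle-free | $\mathcal B_g$ |
|---|---|---|---|
| Size, random model | $\sqrt{n/p}$ suffices | threshold $\sqrt{n}/p^{3/4}$ | threshold $k_g$ |
| Density, random model | $n^{-1}$ suffices | threshold $n^{-2/3}$ | threshold $n^{-(g-1)/g}$ |
| Density, semirandom model | $n^{-1}$ suffices | threshold $n^{-1/2}$ | hard below $n^{-(g-2)/(g-1)}$ |

**Remark 6** *The gap between the models is computational, since exhaustive search still succeeds inside it (Remark 21). Two semirandom thresholds remain open: the density threshold for $g\ge5$, and the size threshold for triangle-free graphs when $p\gg n^{-1/2}$.*

## 2. Overview and Discussion

Section 2.1 describes the arguments, and Sections 2.2 and 2.3 discuss earlier work. Complete proofs are in the appendices.

### 2.1. Proof Overview

We describe the triangle-free case $g=3$.

**Filtering and Counting.** The signed triangle count at $v$ is $\sum_{a,b}(A_{va}-p)(A_{ab}-p)(A_{bv}-p)$, where $A$ is the adjacency matrix. In $G(n,p)$ it fluctuates by about $np^{3/2}$. If $G_S$ is triangle-free but spectrally resembles $G(k,p)$, about $k^2p^3$ triangles are missing at a typical planted vertex. The two quantities balance at $k=\sqrt n/p^{3/4}$.

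An arbitrary $G_S$ need not resemble $G(k,p)$. However, if an eigenvalue of the centered adjacency matrix is well above $\sqrt{np}$ in absolute value, its eigenvector lies almost entirely on $S$. We use such eigenvectors to remove vertices, and declare those vertices planted. When none remains, the spectral bound controls both the mean and the variance of the counts.

**A Planted Graph That Hides.** We label the planted vertices by random elements of $\mathbb F_q^3$ and sample edges along a pseudorandom triangle-free Cayley graph. The planted signal has eigenvalues $O(kp/q)$, which lie below the noise when $k\ll q\sqrt{n/p}$. This favors large $q$. On the other hand, our bound on a signed subgraph count grows by a factor $O(q^2\sqrt p)$ for each independent cycle of the subgraph. The choice $q\approx p^{-1/4}$ controls all counts at once and gives $\sqrt n/p^{3/4}$ again.

**The Adversary.** In a triangle-free graph every neighborhood is independent. Our SDP imposes the corresponding constraint inside each neighborhood, which gives error $O(\sqrt n/p)$.

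Below $p=n^{-1/2}$, the triangles of a random graph form clusters of bounded size. Within each cluster, our adversary offsets the missing planted triangles so that the observed edges reveal nothing about any one or two vertices. Learning about a single vertex then requires a dense arrangement of clusters, and there is typically no small one.

### 2.2. Comparison to closely related works

**Planted Colorable Graphs.** Kumar et al. (2022) exactly recover regular bipartite graphs. Louis and Vora (2026) treat planted bipartite graphs with random cut edges and an arbitrary graph on $R$. Like Louis et al. (2025), these works assume a global coloring.

**Hypergraphs.** Kothari et al. (2026) certify independence number about $\sqrt n/\pi^{1/\ell}$ in random $\ell$-uniform hypergraphs of density $\pi$. They contrast this with the recovery threshold $\sqrt n/\pi^{1/(2\ell-2)}$. Our set $S$ is independent in the hypergraph of $g$-cycles, and substituting $\ell=g$ and $\pi=p^g$ predicts both $k_g$ and, for triangles, $\sqrt n/p$. Those results do not apply here, because cycles are dependent and the observer also sees the edges of $G_S$.

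**Geometric Communities.** Signed triangles were introduced by Bubeck et al. (2016). Bok et al. (2026) use them to detect a planted geometric graph, and prove a low-degree lower bound for detection. The closest algorithmic result is due to van der Poel et al. (2026), who recover a random triangle-dense subgraph when $kp^{3/4}\ge C\sqrt n\,d$, where $d$ is a parameter of their model. The same power of $p$ appears in our case $g=3$, where the planted graph is worst-case.

**Low-Degree Estimation.** The framework, and bounds in terms of connected graphs containing the target vertex, come from Schramm and Wein (2022) and Sohn and Wein (2025). Lemma 15 is a bound of this kind, which we prove directly for our model. Our Cayley graph is a prime-field variant of the constructions of Alon (1994) and Alon and Kahale (1998).

### 2.3. Other related works

**Algorithmic Tools.** Eigenvector filtering comes from robust statistics (Diakonikolas et al., 2016), and Acharya et al. (2022) applied it to corrupted vertices. Counting along a random partition is color coding (Alon et al., 1995). Our SDP is a block-diagonal moment relaxation in the style of Gvozdenović et al. (2009). Its analysis resembles the clique recursion of Moon and Moser (1962), and its rounding follows Louis et al. (2025).

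**Lower Bounds.** Moitra et al. (2016) showed that a monotone adversary shifts the information-theoretic threshold of the block model. Pairwise independence is a familiar source of hardness for random constraint satisfaction (Kothari et al., 2017).

**General Planted Subgraphs.** Huleihel (2026) studies recovery of a prescribed graph planted in a random graph. Bohman et al. (2026) study the largest $K_r$-free vertex set in $G(n,1/2)$.

## Appendix A. Recovery in the Random Planted Model

Fix an odd $g\ge3$ and $\delta\in(0,1)$. Let $L=\lceil 40\log n\rceil$, define $\rho$ by $(1-\rho)^{L+1}=1-p$, and set
$$\lambda=\sqrt{n\rho},\qquad \Lambda=\frac{2c_0}{\sqrt\delta},\qquad \theta=\frac{\rho^g}{4}\Big(\frac{\delta k}{4g}\Big)^{g-1}.$$
Here $c_0\ge1$ is an absolute constant, fixed in the proof of Lemma 9.

> **Filter-and-Count Algorithm** (input $G,k,p$)
>
> 1. **Split.** Independently for each edge of $G$, draw Bernoulli($\rho$) bits indexed by $0,\dots,L$, conditioned on not all being zero. Let $G_t$ consist of the edges whose $t$-th bit is 1. Let $B_t$ be its adjacency matrix with $\rho$ subtracted from each off-diagonal entry.
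> 2. **Filter.** Let $W$ be the set of vertices of degree at most $2n\rho$ in $G_0$, and give each charge 0. While $\|B_0[W]\|>\Lambda\lambda$, take a unit eigenvector $u$ of $B_0[W]$ whose eigenvalue has largest absolute value. Raise the charge of each $i\in W$ at rate $u_i^2$ until some charge reaches 1. Delete the vertices of charge 1 from $W$.
> 3. **Count.** Assign each vertex of $W$ independently and uniformly to one of $W_0,\dots,W_{g-1}$. For $v\in W_0$ and $1\le t\le L$, let
> $$\tau_t(v)=\big(B_t[W_0,W_1]\,B_t[W_1,W_2]\cdots B_t[W_{g-1},W_0]\big)_{vv}.$$
> For $v$ in another part, shift the indices cyclically. Accept $v$ if $\tau_t(v)\le-\theta$ for more than $L/2$ values of $t$.
> 4. Return the set $T$ consisting of $V\setminus W$ and the accepted vertices.

Each iteration of Step 2 deletes a vertex, so the running time is polynomial.

**Theorem 7** *There is $C=C(g,\delta)$ with the following property. In Definition 1, suppose that $G_S$ has no cycle of length exactly $g$ and that $k\ge C\sqrt n\,(\log n/p)^{g/(2g-2)}$. Then $|T\triangle S|\le\delta k$ w.h.p.*

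**Fact 8 (Bandeira and van Handel (2016), Corollary 3.12 and Remark 3.13)** *Let $X$ be a symmetric matrix of order at most $n$. Suppose its entries on and above the diagonal are independent, centered, and bounded by 1 in absolute value. If $\sigma^2\ge\log n$ and $\sum_j\mathbb E X_{ij}^2\le\sigma^2$ for all $i$, then for each $a>0$ we have $\|X\|\le C_a\sigma$ with probability at least $1-n^{-a}$.*

Since $\rho\ge p/(L+1)$, the hypothesis of Theorem 7 gives $k\ge C_1\sqrt n\,\rho^{-g/(2g-2)}$ with $C_1=C/42$. We take $C_1$ sufficiently large in terms of $g$ and $\delta$. Together with $k\le n$, this yields
$$k\rho\ge C_1\lambda,\qquad k^{g-1}\rho^g\ge C_1\sqrt{n^{g-1}\rho^g},\qquad n\rho\ge n^{1/g}.\tag{1}$$

Write $B_t=M_t+Z_t$, where $M_t$ agrees with $B_t$ on $S\times S$ and vanishes elsewhere. By the choice of $\rho$, a pair not contained in $S$ belongs to each of $G_0,\dots,G_L$ independently with probability $\rho$. Thus $Z_0,\dots,Z_L$ are independent of one another and of $(M_0,\dots,M_L)$. Their entries above the diagonal are independent and centered, with variance at most $\rho$.

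Let $U=S\cap W$ at the end of Step 2, and let $\Lambda'=\Lambda+2c_0$.

**Lemma 9** *W.h.p., $|R\setminus W|\le\delta k/2$ and $\|M_t[U]\|\le\Lambda'\lambda$ for every $t$.*

**Proof** Let $S^*$ be the set of vertices of degree at most $4np$ in $G_S$. For fixed $t$, the graph $G_t[S]$ retains each edge of $G_S$ independently with probability $\rho/p$. By (1) and Chernoff bounds, w.h.p. the degree test removes all of $S\setminus S^*$ and none of $R$.

Let $E_t=(M_t-\mathbb EM_t)[S^*]$. Each row of $E_t$ has total variance at most $4n\rho$. By Fact 8, there is an absolute constant $c_0$ such that w.h.p. $\|Z_0\|\le c_0\lambda$ and $\|E_t\|\le c_0\lambda$ for all $t$.

Consider an iteration of the filter, with eigenvalue $\nu$. The rows of $M_0$ indexed by $R$ vanish, so $\nu u_i=(Z_0[W]u)_i$ for $i\in R\cap W$. Hence
$$\sum_{i\in R\cap W}u_i^2\le (c_0/\Lambda)^2=\delta/4.$$
The set $S$ receives total charge at most $k$. Therefore $R$ receives at most $\frac{\delta/4}{1-\delta/4}k\le\delta k/2$, which proves the first claim.

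On termination, $\|M_0[U]\|\le\Lambda\lambda$. Since $U\subseteq S^*$ and $\mathbb EM_t=\mathbb EM_0$, we have $M_t[U]=M_0[U]+(E_t-E_0)[U]$. The second claim follows. ∎

We now condition on $G_0$, on all the $M_t$, and on the partition, and assume the conclusion of Lemma 9. The only remaining randomness is in $Z_1,\dots,Z_L$.

The $g$ blocks defining $\tau_t(v)$ involve disjoint sets of pairs. So $\mathbb E\tau_t(v)$ is obtained by replacing $B_t$ with $M_t$ throughout. In particular, it is zero for $v\in R\cap W$. Let $U_j=U\cap W_j$ and $\eta=\delta/(20g)$.

**Lemma 10** *Suppose $|U_j|\ge\delta k/(4g)$ for every $j$. Then, for each $t$, at most $g\eta k$ vertices $v\in U$ have $\mathbb E\tau_t(v)>-2\theta$.*

**Proof** Let $X\subseteq U_0$ have size at least $\eta k$, and let $A_t$ be the adjacency matrix of $G_t$. Since $G_t[S]$ has no $g$-cycle,
$$\operatorname{tr}\big(A_t[X,U_1]\,A_t[U_1,U_2]\cdots A_t[U_{g-1},X]\big)=0.$$
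Write each factor as a block of $M_t$ plus $\rho J$, and expand. The term using only $M_t$ equals $\sum_{v\in X}\mathbb E\tau_t(v)$. The term using only $\rho J$ equals
$$\Pi=\rho^g|X||U_1|\cdots|U_{g-1}|,$$
which is also the product of the norms of its factors.

Each block $\rho J$ has norm at least $\rho\eta k$. By (1), each block of $M_t$ has norm at most $\Lambda'\lambda\le2^{-g-1}\rho\eta k$. Every mixed product has rank at most one, so the absolute value of its trace is at most its norm, and hence at most $2^{-g-1}\Pi$. It follows that
$$\sum_{v\in X}\mathbb E\tau_t(v)\le-\Pi/2\le-2\theta|X|.$$
Thus fewer than $\eta k$ vertices of $U_0$ have mean above $-2\theta$. The other parts are symmetric. ∎

**Lemma 11** *For all $v\in W$ and $1\le t\le L$, we have $\operatorname{Var}\tau_t(v)\le\theta^2/10$.*

**Proof** Expanding $B_t=M_t+Z_t$ expresses $\tau_t(v)-\mathbb E\tau_t(v)$ as a sum of $2^g-1$ terms
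$$P_0Z^{(1)}P_1\cdots Z^{(s)}P_s,\qquad 1\le s\le g.$$
The $Z^{(i)}$ are independent off-diagonal blocks of $Z_t$. Each $P_i$ is a possibly empty product of blocks of $M_t$, with $g-s$ such blocks in total. The coordinate vector of $v$ is absorbed into $P_0$ and $P_s$, so these two are vectors.

For fixed $P,Q$, independence of the entries gives $\mathbb E\|PZ^{(i)}Q\|_F^2\le\rho\|P\|_F^2\|Q\|_F^2$. Apply this $s$ times, and use $\|P_i\|_F^2\le n\|P_i\|^2$ for $0<i<s$. The second moment of the term is at most
$$\rho^sn^{s-1}(\Lambda'\lambda)^{2(g-s)}\le(\Lambda')^{2g}n^{g-1}\rho^g.$$
Hence $\operatorname{Var}\tau_t(v)\le(2\Lambda')^{2g}n^{g-1}\rho^g$, which is at most $\theta^2/10$ by (1). ∎

**Proof [Proof of Theorem 7]** By Chebyshev's inequality, $|\tau_t(v)-\mathbb E\tau_t(v)|\ge\theta$ has probability at most $0.1$. These events are independent over $t$. By Hoeffding's inequality, more than $0.3L$ of them occur with probability at most $e^{-0.08L}\le n^{-3}$. Assume that this happens for no $v$. Then no vertex of $R\cap W$ is accepted, so $|T\setminus S|\le\delta k/2$.

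If $|U|\le\delta k/2$, we are done, since $S\setminus T\subseteq U$. Otherwise, the random partition satisfies the hypothesis of Lemma 10 w.h.p. By averaging, at most $10g\eta k=\delta k/2$ vertices of $U$ have $\mathbb E\tau_t(v)>-2\theta$ for more than $0.1L$ values of $t$. Every other vertex of $U$ has $\tau_t(v)\le-\theta$ at least $0.6L$ times, and is accepted. Hence $|S\setminus T|\le\delta k/2$. ∎

## Appendix B. Lower Bound in the Random Planted Model

**Theorem 12** *For each odd $g\ge3$ there are $c,C>0$ with the following property. Let $D\ge1$ be an integer, and suppose that*
$$pD\le c,\qquad k\le n/2,\qquad \beta:=(k/k_g)^2D^{1/(g-1)}\le c.$$
*Then some distribution of planted graphs in $\mathcal B_g$ gives $\mathrm{Corr}_D^2\le C\beta k/n$ in Definition 1.*

**Fact 13 (Weil; Lidl and Niederreiter (1997), Theorem 5.38)** *If $q$ is prime and $h\in\mathbb F_q[t]$ has degree $d$ with $1\le d<q$, then $\big|\sum_{t\in\mathbb F_q}e^{2\pi i h(t)/q}\big|\le(d-1)\sqrt q$.*

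Let $q>2g$ be prime, $\Gamma=\mathbb F_q^g$ and $N=q^g$. For $w:\Gamma\to\mathbb R$, write $\hat w(\xi)=\mathbb E_{y\in\Gamma}\,w(y)e^{-2\pi i\,\xi\cdot y/q}$.

**Lemma 14** *There is an even function $w:\Gamma\to[0,\infty)$ such that*

- *$\hat w(0)=1$, and $|\hat w(\xi)|\le6g^2/q$ for $\xi\ne0$;*
- *for odd $\ell\le g$, no $\ell$ elements of the support of $w$, repetitions allowed, sum to zero.*

**Proof** Let $\phi(a)=(a,a^2,\dots,a^g)$. Independently choose a uniform nonzero square $a$, a uniform nonsquare $b$, and a uniform sign. Put $Y=\pm(\phi(a)-\phi(b))$ and $w(y)=N\,\mathbb P[Y=y]$. Then $w$ is even and $\hat w(0)=1$.

Each of $a,b$ is distributed as $\nu t^2$ for some fixed $\nu\ne0$ and a uniform $t\ne0$. For $\xi\ne0$, the polynomial $\xi\cdot\phi(\nu t^2)$ is nonconstant and has degree at most $2g$. By Fact 13 and independence,
$$|\hat w(\xi)|\le\Big(\frac{2g\sqrt q}{q-1}\Big)^2\le\frac{6g^2}{q}.$$

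A zero sum of length $\ell\le g$ has the form $\sum_{i\le\ell}\phi(u_i)=\sum_{i\le\ell}\phi(v_i)$, where exactly one of $u_i,v_i$ is a square for each $i$. Since $q>\ell$, Newton's identities show that the multisets $\{u_i\}$ and $\{v_i\}$ coincide. The total number of squares in the two multisets is therefore even. That number is $\ell$. ∎

**The Distribution.** Let $Q=(9g^2\sqrt{pD})^{-1/(g-1)}$. For small $c$ we have $Q\ge4g$, and Bertrand's postulate gives a prime $q\in(Q/2,Q]$. With $\mu=9g^2\sqrt p/q$, we have
$$(N\mu)^2\le1/D,\qquad \mu^2=O_g\big(p^{g/(g-1)}D^{1/(g-1)}\big).\tag{2}$$
Define $m=\sqrt{p/(1-p)}\,(w-1)$. All its Fourier coefficients have absolute value at most $\mu$. Thus $|m|\le N\mu\le1$, and $pw=p+\sqrt{p(1-p)}\,m\le1$.

Give the vertices independent labels $z_i$. A label is uniform in $\Gamma$ with probability $\kappa$, and is a symbol $*$ otherwise. Let $S=\{i:z_i\ne*\}$. Given the labels, edges are independent, with probability $pw(z_i-z_j)$ inside $S$ and $p$ elsewhere. The label differences around a cycle in $S$ sum to zero, so Lemma 14 gives $G_S\in\mathcal B_g$.

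Let $\chi_{ij}=(A_{ij}-p)/\sqrt{p(1-p)}$, and let $\chi_F=\prod_{ij\in F}\chi_{ij}$ for a set $F$ of pairs. The conditional mean $m_{ij}:=\mathbb E[\chi_{ij}\mid z]$ equals $m(z_i-z_j)$ if $i,j\in S$, and is zero otherwise.

For $T\subseteq V$, let $\mathcal F_V(T,D)$ be the family of edge sets on $V$ of size at most $D$ in which every connected component meets $T$. It includes the empty set. We write $V(F)$ for the set of endpoints of $F$.

**Lemma 15** *In this model on any finite vertex set $V$, let $h$ be a function of $(z_i)_{i\in T}$, and let $f$ have degree at most $D$, where $D\ge 0$. Then*
$$(\mathbb E\,hf)^2\le\mathbb Ef^2\sum_{F\in\mathcal F_V(T,D)}\frac{(\mathbb E\,h\chi_F)^2}{(1-\kappa)^{|T\cup V(F)|}}.$$

**Proof** We induct on $|V|$. If $T=\emptyset$, then $h$ is constant and the claim is Cauchy–Schwarz. Otherwise, choose $u\in T$ and write
$$f=\sum_{I\subseteq V-u,\ |I|\le D}\chi_{uI}f_I,\qquad \chi_{uI}=\prod_{i\in I}\chi_{ui},$$
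where $f_I$ has degree at most $D-|I|$ in the edges of $G-u$.

The graph $G-u$ follows the same model on $V-u$ and is independent of $z_u$. Given $z_u=*$, the $\chi_{uI}$ are orthonormal and independent of $G-u$. Restricting to this event gives
$$\mathbb Ef^2\ge(1-\kappa)\sum_I\mathbb Ef_I^2.\tag{3}$$

Let $T_I=(T-u)\cup I$ and $h_I=\mathbb E_{z_u}\big[h\prod_{i\in I}m_{ui}\big]$. Then $h_I$ depends only on the labels in $T_I$. Conditioning on all labels shows that $\mathbb E[h\chi_{uI}\psi]=\mathbb E[h_I\psi]$ for every function $\psi$ of $G-u$. In particular, $\mathbb E\,hf=\sum_I\mathbb E\,h_If_I$. The induction hypothesis and Cauchy–Schwarz now give
$$(\mathbb E\,hf)^2\le\Big(\sum_I\mathbb Ef_I^2\Big)\sum_I\ \sum_{F'\in\mathcal F_{V-u}(T_I,D-|I|)}\frac{(\mathbb E\,h\chi_{uI}\chi_{F'})^2}{(1-\kappa)^{|T_I\cup V(F')|}}.$$
The map $(I,F')\mapsto F=\{ui:i\in I\}\cup F'$ is an injection into $\mathcal F_V(T,D)$, and $|T\cup V(F)|=|T_I\cup V(F')|+1$. Combining this with (3) completes the induction. ∎

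**Proof [Proof of Theorem 12]** Apply Lemma 15 to $f-\mathbb Ef$, with $T=\{1\}$ and $h=x_1-\kappa$. The empty set contributes zero. Every other $F$ is connected and contains vertex 1. If it has $v$ vertices and $v-1+s$ edges, then
$$\mathbb E\,h\chi_F=(1-\kappa)\kappa^v\,t(F),\qquad t(F)=\mathbb E_{z\in\Gamma^{V(F)}}\prod_{ij\in F}m(z_i-z_j).$$
Orient $F$ and expand each factor in characters. An assignment of frequencies to the edges survives the average exactly when it is a flow, that is, when its signed sum at every vertex is zero. A flow is determined by its values outside a spanning tree, so there are $N^s$ flows. Hence
$$|t(F)|\le N^s\mu^{v-1+s}=\mu^{v-1}(N\mu)^s.$$

Each $F$ consists of a spanning tree and $s$ further edges. The number of $v$-vertex trees containing vertex 1 is $\binom{n-1}{v-1}v^{v-2}\le(en)^{v-1}$. Using (2) and $v\le D+1\le2D$, we obtain
$$\sum_{F:\,|V(F)|=v}(N\mu)^{2s}\le(en)^{v-1}(1+1/D)^{\binom v2}\le(e^2n)^{v-1}.$$
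Dividing the bound of Lemma 15 by $\kappa(1-\kappa)\operatorname{Var}f$ gives
$$\mathrm{Corr}_D^2\le\kappa\sum_{v\ge2}\Big(\frac{e^2n\kappa^2\mu^2}{1-\kappa}\Big)^{v-1}.$$
By (2) and $\kappa\le1/2$, the ratio of this geometric series is $O_g(\beta)$. For small $c$, the right side is $O_g(\kappa\beta)$. ∎

## Appendix C. Recovery in the Semirandom Model

Fix $r\ge1$. The following program has a variable $y_Q$ for each $Q\subseteq V$ with $|Q|\le r+1$.

> **Clique-Free SDP**
> $$\max\ \sum_{i\in V}y_{\{i\}}$$
> subject to
> $$y_\emptyset=1,\qquad 0\le y_Q\le1,$$
> $$y_Q=0\qquad\text{for every }(r+1)\text{-clique }Q\text{ of }G,\tag{4}$$
> $$\big(y_{Q\cup I\cup I'}\big)_{I,I'\subseteq V,\ |I|,|I'|\le1}\succeq0\qquad\text{whenever }|Q|\le r-1.\tag{5}$$

The algorithm finds an optimal solution and returns $T=\{i:y_{\{i\}}\ge1/2\}$.

**Theorem 16** *In Definition 2, suppose that $G_S$ is $K_{r+1}$-free and $np^r\ge\log n$. Then w.h.p. $|T\triangle S|=O_r(\sqrt{n/p^r})$.*

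**Lemma 17** *If $np^r\ge \log n$, then w.h.p. every feasible solution has $\sum_{i\in R}y_{\{i\}}=O_r(\sqrt{n/p^r})$, whatever the adversary does.*

**Proof** Let $A'$ be the adjacency matrix of $G'$. For $Q\subseteq R$, let $N_Q$ be its common neighborhood in $G'$, with $N_\emptyset=R$.

Fix $1\le j\le r$ and $Q$ of size $j-1$. A Chernoff bound gives $|N_Q|=O_r(np^{j-1})$ with probability at least $1-n^{-r-1}$. The edges inside $N_Q$ are independent of the edges that determine $N_Q$. By Fact 8 and a union bound, w.h.p. all such $j,Q$ satisfy
$$\|A'[N_Q]-pJ\|\le\lambda_j:=C_r\sqrt{np^j}.$$

Let $c_j$ be the sum of $y_Q$ over the ordered $j$-cliques of $G'$. Thus $c_0=1$, and $c_{r+1}=0$ by (4). For an ordered $(j-1)$-clique $Q$, put
$$Y_Q=(y_{Q\cup\{a,b\}})_{a,b\in N_Q},\qquad s_Q=\operatorname{tr}Y_Q,\qquad t_Q=\langle J,Y_Q\rangle.$$
By (5), $Y_Q\succeq0$ and $s_Q^2\le y_Qt_Q$. The first of these implies $\langle A'[N_Q],Y_Q\rangle\ge pt_Q-\lambda_js_Q$. Summing over $Q$ and using Cauchy–Schwarz, we get
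$$c_{j+1}\ge p\sum_Qt_Q-\lambda_jc_j,\qquad c_j^2\le c_{j-1}\sum_Qt_Q.$$
Therefore $pc_j^2\le c_{j-1}(c_{j+1}+\lambda_jc_j)$.

Set $b_{r+1}=0$ and $b_j=(b_{j+1}+\lambda_j)/p$. Downward induction gives $c_j\le b_jc_{j-1}$, the case $c_j=0$ being immediate. Hence
$$c_1\le b_1=\sum_{j=1}^r\lambda_j/p^j=O_r\big(\sqrt{n/p^r}\big).\qquad∎$$

**Proof [Proof of Theorem 16]** The solution $y_Q=\mathbf 1[Q\subseteq S]$ is feasible, so the optimum is at least $k$. An optimal solution therefore satisfies
$$\sum_{i\in S}(1-y_{\{i\}})\le\sum_{i\in R}y_{\{i\}}.$$
Each misclassified vertex contributes at least $1/2$ to one of these sums. Lemma 17 bounds both. ∎

## Appendix D. Lower Bound in the Semirandom Model

**Theorem 18** *Fix an odd $g\ge3$ and $\varepsilon\in(0,1)$. There is $\kappa_0=\kappa_0(\varepsilon)>0$ such that the following holds for large $n$. If $p\le n^{-(g-2)/(g-1)-\varepsilon}$ and $\kappa\le\kappa_0$, there are a distribution of planted graphs with no cycle of length at most $g$, and a randomized adversary in Definition 2, for which*
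$$\mathrm{Corr}_D^2=O(n^{-\varepsilon/5}),\qquad D=\lfloor n^{\varepsilon/5}\rfloor.$$
*Moreover, there is an event $\mathcal E$, independent of $S$ and of probability $1-O(n^{-\varepsilon/5})$, given which $x_1$ is independent of any fixed $D$ entries of the adjacency matrix.*

We construct the joint law of $(S,G)$ first, and then check that an adversary can produce it. Set
$$\alpha=\frac{g-1}{g-2},\qquad c=\Big\lceil2+\frac3\varepsilon\Big\rceil,\qquad\gamma=c^{-2},\qquad\kappa_0=2^{-c-3}\gamma^{c^2},\qquad p_1=\frac{2p}\gamma.$$
Then $1<\alpha\le2$, and $np_1^\alpha\le n^{-\varepsilon}$ for large $n$.

Draw a *host graph* $H\sim G(n,p_1)$ independently of $S$. The instance $G$ will be a subgraph of $H$. Call a cycle *short* if its length is at most $g$. The *clusters* of a graph are the classes of the equivalence relation on its edges generated by lying on a common short cycle. An edge on no short cycle is a cluster by itself.

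Let $\mathcal E$ be the event that both of the following hold.

- Every cluster of $H$ has at most $c$ vertices.
- No subgraph of $H$ containing vertex 1 has $v$ vertices, where $2\le v\le cD$, and at least $1+\alpha(v-1)$ edges.

**Lemma 19** *A cluster with $v$ vertices has at least $1+\alpha(v-2)$ edges. Moreover, $\mathbb P[\mathcal E]=1-O(n^{-\varepsilon/5})$.*

**Proof** Build the cluster from one edge by repeatedly adding a short cycle that shares an edge with the current graph. A step adds $a\le g-2$ vertices. If $a\ge1$, it adds at least $a+1\ge\alpha a$ edges. The edge bound therefore holds at every stage.

A cluster with more than $c$ vertices has a stage with $c<v\le c+g$ vertices. The expected number of such subgraphs of $H$ is
$$O\Big(\sum_{c<v\le c+g}n^2(np_1^\alpha)^{v-2}\Big)=O(1/n).$$
For $v\le cD$ we have $v^2p_1\le1$. So the second condition of $\mathcal E$ fails with probability at most
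$$\sum_{v=2}^{cD}n^{v-1}(v^2p_1)^{\alpha(v-1)}\le\sum_{v\ge2}\big(c^4n^{-\varepsilon/5}\big)^{v-1}=O(n^{-\varepsilon/5}).\qquad∎$$

**The Baseline Rule.** Given $S$ and $H$, we treat the clusters of $H$ independently. Consider a cluster $K$, and let $X=S\cap V(K)$. The following independent choices define a distribution $P_X$ on subsets of $K$.

- Keep each edge of $K$ not contained in $X$ with probability $\gamma$.
- From each cluster of $K[X]$ with at most $1/\gamma$ edges, keep at most one edge, each being selected with probability $\gamma$. Keep nothing from larger clusters of $K[X]$.

The clusters of the graphs $K[X]$ are exactly the clusters of $H[S]$. Hence the kept graph on $S$ has no short cycle, and its conditional law depends only on $H[S]$.

**The Correction.** If $K$ has at most $c$ vertices, we modify the rule in the cases $|X|\le2$. Let $P$ be the distribution that keeps each edge of $K$ independently with probability $\gamma$. For $|X|\ge3$, put $\Delta_X=P_X-P$. For $Y\subseteq V(K)$ of size $2$, then $1$, then $0$, define
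$$\Delta_Y=-\sum_{Y\subsetneq X\subseteq V(K)}\Big(\frac\kappa{1-\kappa}\Big)^{|X|-|Y|}\Delta_X,$$
and replace $P_Y$ by $P+\Delta_Y$. For the random set $X=S\cap V(K)$, this definition says that
$$\mathbb E\big[\mathbf 1[Y\subseteq X]\,\Delta_X\big]=0\qquad\text{whenever }|Y|\le2.\tag{6}$$

Every $\Delta_Y$ has total mass zero. Inductively, its entries have absolute value at most $2^{c+1}\kappa\le\gamma^{c^2}/4$. Every outcome has probability at least $\gamma^{c^2}$ under $P$. Thus $P_Y$ is a probability distribution, and
$$\tfrac34P\le P_Y\le\tfrac54P.\tag{7}$$
Let $G$ be the graph of edges kept under the corrected rule.

**Lemma 20** *The pair $(S,G)$ can be generated as in Definition 2, and $G_S$ has no short cycle.*

**Proof** We first check that the correction does not change the law of the edges inside $S$. Only the case where $Y$ is an edge of $K$ needs attention. Since $K$ has at most $1/\gamma$ edges, every $P_X$ with $|X|\ge3$ keeps that edge with probability exactly $\gamma$. By the definition of $\Delta_Y$, so does $P_Y$.

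Consequently $G_S$ has no short cycle, and its law given $(S,H)$ depends only on $H[S]$. In particular, given $S$, the graphs $G_S$ and $H[R]$ are independent.

Now condition on $S$, $H$ and $G_S$. Given the status of all other edges, each edge of $H[R]$ is kept with probability at least $\gamma/2$. This is immediate for the baseline rule, and follows from (7) for the corrected rule. Revealing these edges one at a time, we can couple $G[R]$ with a subgraph $G'\subseteq G[R]$ that retains each edge of $H[R]$ independently with probability $\gamma/2$.

Given only $(S,G_S)$, the graph $G'$ then has law $G(|R|,p_1\gamma/2)=G(|R|,p)$. The adversary samples $G$ from its conditional law given $(S,G_S,G')$. This only chooses cut edges and adds edges inside $R$. ∎

**Proof [Proof of Theorem 18]** Fix a host $H$ satisfying $\mathcal E$. Any $D$ entries of the adjacency matrix are determined by the outcomes in at most $D$ clusters $K_j$. Fix an outcome $\omega_j$ in each. Given $S$, their joint probability is
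$$\prod_j\Big(P^{K_j}(\omega_j)+\Delta^{K_j}_{S\cap V(K_j)}(\omega_j)\Big),\tag{8}$$
where the superscripts identify the cluster. It suffices to show that (8) is uncorrelated with $x_1$.

By (6), each $\Delta$ term is orthogonal to all polynomials of degree at most two in $(x_i)_{i\in V(K_j)}$. It is therefore a linear combination of products $\prod_{i\in I_j}(x_i-\kappa)$ with $I_j\subseteq V(K_j)$ and $|I_j|\ge3$. Expand (8) accordingly and multiply by $x_1-\kappa$.

Suppose that some term has nonzero expectation. After relabeling, it involves sets $I_1,\dots,I_\ell$ from distinct clusters. The variables $x_i-\kappa$ are independent and centered. So $\ell\ge1$, vertex 1 belongs to $\bigcup_j I_j$, and every other vertex of this union belongs to at least two of the sets. Hence $|\bigcup_jI_j|\le(1+\sum_j|I_j|)/2$.

Let $v_j=|V(K_j)|$, and let $F=K_1\cup\dots\cup K_\ell$ have $v$ vertices. Then $2\le v\le cD$, and
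$$\sum_jv_j-v\ \ge\ \sum_j|I_j|-\Big|\bigcup_jI_j\Big|\ \ge\ \frac{3\ell-1}2.$$
Clusters are edge-disjoint. By Lemma 19 and $\alpha\le2$, the number of edges of $F$ is at least
$$\sum_j\big(1+\alpha(v_j-2)\big)\ \ge\ \alpha v-\frac\alpha2+\ell\Big(1-\frac\alpha2\Big)\ \ge\ 1+\alpha(v-1).$$
Since $F$ contains vertex 1, this contradicts $\mathcal E$.

Thus, for every host in $\mathcal E$, conditioning on any fixed $D$ entries leaves $x_1$ distributed as Bernoulli($\kappa$). Averaging over these hosts proves the independence claim. Every polynomial $f$ of degree at most $D$ is therefore uncorrelated with $x_1$ given $\mathcal E$, so
$$\mathbb E(f-x_1)^2\ge\mathbb P[\mathcal E]\,\kappa(1-\kappa).$$
This gives $\mathrm{Corr}_D^2\le1-\mathbb P[\mathcal E]$. Lemmas 19 and 20 complete the proof. ∎

**Remark 21** *The planted set remains identifiable when $k=\Omega(n)$ and $np/n^{1/g}\to\infty$. Fix $\eta>0$. By Janson's inequality (Janson et al., 2000, Theorem 3.9), a given set of $\lceil\eta n\rceil$ vertices in $G'$ contains no $g$-cycle with probability at most*
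$$\exp\big(-\Omega_{\eta,g}(\min\{n^2p,(np)^g\})\big)=e^{-\omega(n)}.$$
*By a union bound, w.h.p. every such set contains a $g$-cycle. Whatever the adversary does, every $k$-set $T$ that induces no $g$-cycle then satisfies $|T\triangle S|\le2\eta n$.*
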